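\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title[Improved kinetic simulated annealing: a short proof]{On the convergence of improved kinetic simulated annealing: a short proof}
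\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{Choi20} introduced a kinetic simulated annealing on a modified landscape (IKSA), and stated that it converges at a polynomial rate under logarithmic cooling once the energy level exceeds a clipped critical height. We give a short proof that works directly with the unit-time transition kernels. It consists of two applications of Girsanov's theorem, a path argument on a grid and a moment bound. No distorted entropy, log-Sobolev inequality, spectral gap asymptotics or regularity theory is needed. The proof gives a better rate under weaker assumptions on the initial law. It also shows that the printed bound is false for certain large tolerances, and establishes that bound for all the other values of the parameters.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $U:\R^d\to\R$ be a function whose minimum $U_{min}$ we wish to find. Simulated annealing runs a diffusion whose equilibrium at temperature $\epsilon$ is proportional to $e^{-U/\epsilon}$, and lowers the temperature along a schedule such as $\epsilon_t=E/\ln t$. For the overdamped Langevin diffusion, the method succeeds when the energy level $E$ exceeds the critical height of $U$ \citep{CHS87,HKS89,Miclo92}, and \citet{Marquez97} obtained the corresponding large deviation principle. \citet{M18} proved convergence for kinetic simulated annealing (KSA), in which the noise acts only on a velocity variable.

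One can cool faster if the landscape is flattened above a threshold $c>U_{min}$. Following \citet{FQG97}, take a non-decreasing function $f$ with $f(0)=0$ and replace $U/\epsilon$ by
\[
H_\epsilon(x)=\int_{U_{min}}^{U(x)}\frac{du}{f((u-c)_+)+\epsilon}+\ln\big(f((U(x)-c)_+)+\epsilon\big).
\]
The improved kinetic simulated annealing (IKSA) of \citet{Choi20} is the process $Z_t=(X_t,Y_t)$ that solves
\begin{equation}\label{eq:IKSA}
dX_t=Y_t\,dt,\qquad dY_t=-\frac{1}{\epsilon_t}Y_t\,dt-\epsilon_t\nabla H_{\epsilon_t}(X_t)\,dt+\sqrt2\,dB_t,
\end{equation}
with $B$ a Brownian motion in $\R^d$. Its equilibrium at a fixed temperature is
\[
\pi_\epsilon(x,y)\propto e^{-H_\epsilon(x)-\norm{y}^2/(2\epsilon)},
\]
whose position marginal we call $\mu_\epsilon$. The relevant barrier is now the clipped critical height
\begin{equation}\label{eq:cstar}
c_*=\sup_{x,x'\in\R^d}\inf_{\gamma}\Big\{\sup_{\tau}U(\gamma(\tau))\wedge(c+\delta_1)-U(x)\wedge c-U(x')\wedge c+U_{min}\Big\}\geq0,
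\end{equation}
where $\delta_1>0$ is fixed and $\gamma$ ranges over the $C^1$ curves from $x$ to $x'$. The main theorem of \citet[Theorem 1.1]{Choi20} asserts that $U(X_t)\to U_{min}$ in probability and that, if $\epsilon_t=E/\ln t$ for large $t$ with $E>c_*$, then for all $\alpha,\delta>0$
\begin{equation}\label{eq:choi}
\Pp(U(X_t)>U_{min}+\delta)=\mathcal{O}(t^{-a}),\qquad a:=\min\Big\{\frac{1-c_*/E-\alpha}{2},\frac{\delta}{2E}\Big\}.
\end{equation}

The proof given there follows \citet{M18} and differentiates a distorted entropy. This calls for a smooth positive density, Gamma calculus, a truncation procedure, and a low-temperature log-Sobolev inequality that rests on earlier literature. The rates of \citet{CKP23}, \citet{HTW22} and \citet{WZ26} for related kinetic processes also come from a distorted entropy and a log-Sobolev inequality. The closest work in $L^2$ is that of \citet{JM22} on KSA. They use a distorted $H^1$ norm, the known asymptotics of the Poincar\'e constant and a localization to a torus, and obtain convergence for very general $U$ but no rate. At a fixed temperature, and given a Poincar\'e inequality, \citet{EL26} have a simple proof of $L^2$ relaxation.

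This paper makes two contributions.
\begin{enumerate}
\item \textbf{A short and self-contained proof, with a better rate.}
We follow the bounded function $z\mapsto\Pp(Z_t\in S\mid Z_s=z)$ as $s$ decreases from $t$ in unit steps. In one unit of time the noise reaches the position as well as the velocity, so the variance lost in a step controls the oscillation of this function on every small cube of phase space. Chaining cubes along paths shows that each step removes a fraction of about $t^{-c_*/E}$ of the variance, while cooling adds a fraction of only about $1/t$. The function is therefore almost constant long before $s$ reaches $t/2$. The only results we import are It\^o's formula, Girsanov's theorem and the usual criterion for an invariant measure.

\item \textbf{The exact range of validity of \eqref{eq:choi}.}
The original argument relies on an estimate of $\mu_\epsilon$ that is stated only for $\delta<c-U_{min}$ \citep[Proposition 2.1]{Choi20}, and \eqref{eq:choi} can in fact fail when $\delta$ is large. We determine exactly when it holds.
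\end{enumerate}

The ingredients of our proof have their own history. Lemma \ref{lem:harnack} is a Harnack-type inequality, obtained by the change of measure method of \citet{GW12}. The path argument is that of \citet{HS88} and \citet{HKS89}. Freezing the temperature through Girsanov's theorem goes back to \citet{CHS87}. The one-step loss of variance is the quantity used by \citet{Fill91} for non-reversible chains and by \citet{SZ11} for inhomogeneous ones. Poincar\'e inequalities with a remainder term were applied to annealing by \citet{Zitt08}. What we add is a way to combine these tools so that they replace hypocoercivity.

\subsection{Notations}

Points of $\R^{2d}$ are written $z=(x,y)$, and $\norm{\cdot}$ is the Euclidean norm. We put $u\wedge v=\min\{u,v\}$ and $u_+=\max\{u,0\}$. A measure and its density share the same symbol, and $\nu(g)=\int g\,d\nu$. All functions are Borel. The letter $C$ stands for a positive constant that may change from line to line. It may depend on the fixed data and parameters, but never on the time, the temperature, the point or the test function.

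\subsection{Overview of the main results}

\begin{assumption}\label{assump}\leavevmode
\begin{enumerate}
\item\label{it:U} $U$ is smooth, its Hessian is bounded, and for some $a_1,a_2,r,M>0$,
\[
a_1\norm{x}^2-M\leq U(x)\leq a_2\norm{x}^2+M,\qquad x\cdot\nabla U(x)\geq r\norm{x}^2-M.
\]
\item $f$ is twice differentiable and non-decreasing, $f(0)=f'(0)=f''(0)=0$, and $f=M_4$ on $[M_3,\infty)$ for some $M_3,M_4>0$. Moreover $c>U_{min}$ and $f(\delta_1)>0$.
\item\label{it:cool} The schedule is positive, $\epsilon_t$ and $1/\epsilon_t$ are locally bounded, and $\epsilon_t\to0$. For large $t$ we have $|\epsilon_t'|\leq C/t$ and $\epsilon_t\geq E/\ln t$, where $E>c_*$.
\item All moments of $Z_0$ are finite.
\end{enumerate}
\end{assumption}

\begin{rk}
This is Assumption 1.1 of \citet{Choi20}, without its requirement of a smooth initial density with finite Fisher information, and with two tacit conditions written out. The first is $f(\delta_1)>0$. The proof of Proposition 2.3 in that paper divides by this number, and if $f$ could vanish on a long interval then IKSA would coincide with KSA on a large sublevel set. The second concerns the schedule. The printed assumption asks only that $|\epsilon_t'|=\mathcal{O}(1/t)$, which allows a constant temperature and so cannot imply convergence. The schedule treated there is $E/\ln t$. Item \eqref{it:cool} covers it, together with the slower schedules considered by \citet{CKP23}.
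\end{rk}

Let
\[
\ell:=c-U_{min}+\max\{u\geq0:f(u)=0\}
\]
be the height above $U_{min}$ at which the flattening begins. In the usual case where $f>0$ on $(0,\infty)$, this is $c-U_{min}$.

\begin{theorem}[Convergence of IKSA]\label{thm:main}
Let Assumption \ref{assump} hold.
\begin{enumerate}
\item\label{it:dom} Fix $\alpha,N>0$. For all large $t$, every Borel set $S\subset\R^{2d}$ satisfies
\begin{equation}\label{eq:dom}
\Pp(Z_t\in S)\leq\big(1+t^{-(1-c_*/E-\alpha)}\big)\pi_{\epsilon_t}(S)+t^{-N}.
\end{equation}
\item\label{it:rate} $U(X_t)\to U_{min}$ in probability. If $\epsilon_t=E/\ln t$ for large $t$, then
\begin{equation}\label{eq:rate}
\Pp(U(X_t)>U_{min}+\delta)=
\begin{cases}
\mathcal{O}\big((\ln t)^d\,t^{-\delta/E}\big),&0<\delta\leq\ell,\\
\mathcal{O}\big(t^{-\ell/E}\big),&\delta>\ell.
\end{cases}
\end{equation}
Consequently \eqref{eq:choi} holds whenever $a\leq\ell/E$, and in particular for all $\delta\leq2(c-U_{min})$.
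\end{enumerate}
\end{theorem}

The condition $a\leq\ell/E$ excludes only cases in which \eqref{eq:choi} is false.

\begin{theorem}[Range of validity]\label{thm:false}
Let Assumption \ref{assump} hold with $\epsilon_t=E/\ln t$ for large $t$. If $a>\ell/E$, then $t^a\,\Pp(U(X_t)>U_{min}+\delta)\to\infty$.
\end{theorem}

This case occurs for every $U$: take $E>4(c_*+\ell)$, $\alpha=1/4$ and $\delta=E$. Throughout, $c$ and $E$ are fixed. We make no claim about the non-Markovian adaptive variant in Theorem 1.2 of \citet{Choi20}.

\subsection{Organization of the paper}

Section \ref{sec:proof} contains the whole proof of Theorem \ref{thm:main}. Section \ref{sec:false} deduces Theorem \ref{thm:false} from it.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The landscape and the concentration of $\mu_\epsilon$}

After translating $x$ and subtracting a constant from $U$ and $c$, we may suppose that $U(0)=U_{min}=0$. This only changes the constants in Assumption \ref{assump}\eqref{it:U}, and it gives $\norm{\nabla U(x)}\leq C\norm{x}$. The function $F(u):=f((u-c)_+)$ is $C^1$ with $0\leq F'\leq C$. Define
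\[
G_\epsilon(u):=\int_0^u\frac{1+F'(v)}{F(v)+\epsilon}\,dv,\qquad W_\epsilon(z):=G_\epsilon(U(x))+\frac{\norm{y}^2}{2\epsilon}.
\]
Then $H_\epsilon=G_\epsilon(U)+\ln\epsilon$. Hence $\pi_\epsilon\propto e^{-W_\epsilon}$, and the drift of the velocity is
\[
b_\epsilon(z)=-y/\epsilon-K_\epsilon(x),\qquad K_\epsilon:=\epsilon G_\epsilon'(U)\nabla U.
\]

Let $\epsilon\leq1$. Clearly $1/C\leq G_\epsilon'\leq C/\epsilon$ and $|\partial_\epsilon G_\epsilon'|\leq G_\epsilon'/\epsilon$. Also $G_\epsilon'(U)=1/(M_4+\epsilon)$ outside a fixed ball, so that
\begin{equation}\label{eq:force}
\Big\lVert K_\epsilon(x)-\frac{\epsilon}{M_4+\epsilon}\nabla U(x)\Big\rVert\leq C\,\mathbf{1}_{\{\norm{x}\leq C\}}.
\end{equation}
From these facts we read off, for some $\theta>0$,
\begin{gather}
\norm{b_\epsilon(z)-b_\epsilon(w)}\leq C+\frac{C\norm{z-w}}{\epsilon},\qquad\norm{\partial_\epsilon b_\epsilon(z)}\leq\frac{C\norm{z}}{\epsilon^2},\label{eq:b}\\
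2\theta\norm{z}^2-C\leq W_\epsilon(z)\leq\frac{C\norm{z}^2}{\epsilon},\qquad\norm{\nabla W_\epsilon(z)}\leq\frac{C\norm{z}}{\epsilon},\qquad|\partial_\epsilon W_\epsilon|\leq\frac{W_\epsilon}{\epsilon}.\label{eq:W}
\end{gather}
In particular $\epsilon^d/C\leq\int e^{-W_\epsilon}\,dz\leq C$. Together with $\partial_\epsilon\ln\pi_\epsilon=\pi_\epsilon(\partial_\epsilon W_\epsilon)-\partial_\epsilon W_\epsilon$, this gives
\begin{equation}\label{eq:pi}
\pi_\epsilon(z)\geq\frac{e^{-C\norm{z}^2/\epsilon}}{C},\qquad\pi_\epsilon\big(e^{\theta\norm{z}^2}\big)\leq\frac{C}{\epsilon^d},\qquad|\partial_\epsilon\ln\pi_\epsilon(z)|\leq\frac{C(1+\norm{z}^2)}{\epsilon^{d+2}}.
\end{equation}

\begin{proposition}\label{prop:laplace}
Fix $\delta>0$. For small $\epsilon$, the probability $\mu_\epsilon(U>\delta)$ is at most $C\epsilon^{-d}e^{-\delta/\epsilon}$ if $\delta\leq\ell$, and at most $Ce^{-\ell/\epsilon}$ if $\delta>\ell$.
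\end{proposition}

\begin{proof}
On $\{U>\delta\}$ we have $W_\epsilon\geq G_\epsilon(\delta)+(U-\delta)/C+\norm{y}^2/2$. Therefore $\mu_\epsilon(U>\delta)\leq C\epsilon^{-d}e^{-G_\epsilon(\delta)}$. If $\delta\leq\ell$, then $G_\epsilon(\delta)=\delta/\epsilon$. Suppose that $\delta>\ell$. Since $F(\ell)=F'(\ell)=0$ and $f$ is twice differentiable, $F\leq C\epsilon$ on $[\ell,\ell+\sqrt\epsilon]$. Hence $G_\epsilon(\delta)\geq\ell/\epsilon+1/(C\sqrt\epsilon)$, and the last term absorbs the factor $\epsilon^{-d}$.
\end{proof}

\subsection{Existence and change of measure}

We use two textbook facts about the system
\begin{equation}\label{eq:system}
dX_\tau=Y_\tau\,d\tau,\qquad dY_\tau=b(\tau,Z_\tau)\,d\tau+\sqrt2\,dB_\tau,\qquad s\leq\tau\leq s+1,
\end{equation}
where $b$ has linear growth in $z$, uniformly in $\tau$.

The first is Girsanov's theorem under Bene\v{s}' condition \citep[Corollary 3.5.16 and Section 5.3.B]{KS91}, with $X$ regarded as a functional of its starting point and of $Y$. For each initial law $\nu$, the system has a weak solution, which is unique in law and hence Markov. If $\tilde b$ is another such drift and $\rho\nu$ is another initial law, then the law of the corresponding solution has density
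\[
D=\rho(Z_s)\,e^{I-\langle I\rangle/2},\qquad I=\frac{1}{\sqrt2}\int_s^{s+1}(\tilde b-b)(\tau,Z_\tau)\cdot dB_\tau,
\]
with respect to the law of the first. Here $\langle I\rangle$ is the quadratic variation. For $q\geq1$ we have $D^q\leq e^{qI-q^2\langle I\rangle}\cdot\rho(Z_s)^qe^{q^2\langle I\rangle}$. The square of the first factor is a stochastic exponential, so its mean is at most one. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:girsanov}
(\E D^q)^2\leq\E\Big[\rho(Z_s)^{2q}\exp\Big(q^2\int_s^{s+1}\norm{(\tilde b-b)(\tau,Z_\tau)}^2\,d\tau\Big)\Big].
\end{equation}

The second is Echeverr\'ia's criterion \citep[Theorem 4.9.17]{EK86}. If a diffusion operator $L$ has continuous coefficients and a well-posed martingale problem, then a probability measure $\pi$ with $\pi(L\phi)=0$ for all $\phi\in C_c^\infty$ is invariant. For $b=b_\epsilon$ with $\epsilon$ fixed, the generator is
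\[
L_\epsilon=\epsilon(\nabla_yW_\epsilon\cdot\nabla_x-\nabla_xW_\epsilon\cdot\nabla_y)+\Delta_y-\nabla_yW_\epsilon\cdot\nabla_y,
\]
so integration by parts shows that $\pi_\epsilon$ is invariant.

\subsection{A one-step Poincar\'e inequality}

We now fix the scales. It suffices to prove \eqref{eq:dom} for $\alpha<1-c_*/E$. Choose $h>c_*$ and $\eta>0$ with $h/E+(20d+4)\eta\leq c_*/E+\alpha$. For a terminal time $t$, put
\begin{equation}\label{eq:scales}
R:=t^\eta,\qquad\Lambda:=R^{20d}\,t^{h/E},\qquad\text{so that}\qquad\Lambda R^4/t\leq t^{-(1-c_*/E-\alpha)}\to0.
\end{equation}
All statements involving $R$ are meant for large $t$, uniformly in $s\in[t/2,t-1]$. On $[t/2,t]$ the inverse temperature lies between $1$ and $(\ln t)/E$, so its powers are negligible against any positive power of $R$.

We abbreviate $\pi_s=\pi_{\epsilon_s}$ and $b_s=b_{\epsilon_s}$. Let $P_s$ be the transition kernel of \eqref{eq:IKSA} from time $s$ to time $s+1$. For $g:\R^{2d}\to[0,1]$, set
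\[
\sigma^2:=P_s(g^2)-(P_sg)^2,\qquad\mathcal{E}_s(g):=\pi_s(\sigma^2).
\]
The first lemma disposes of the degeneracy of the noise.

\begin{lemma}\label{lem:harnack}
If $\norm{z-w}\leq1/R$, then $|P_sg(z)-P_sg(w)|^2\leq C\sigma^2(w)$.
\end{lemma}

\begin{proof}
Let $\xi:[s,s+1]\to\R^d$ be the cubic polynomial for which $\zeta:=(\xi,\xi')$ goes from $\zeta_s=w-z$ to $\zeta_{s+1}=0$. Then $\norm{\zeta}+\norm{\xi''}\leq C/R$. If $Z$ solves \eqref{eq:IKSA} from $Z_s=z$, then $Z+\zeta$ starts at $w$, ends at $Z_{s+1}$, and solves \eqref{eq:system} with the drift $\tilde b_\tau=b_\tau(\cdot-\zeta_\tau)+\xi''_\tau$. Thus, with $\E$ referring to \eqref{eq:IKSA} started from $w$ at time $s$,
\[
P_sg(z)-P_sg(w)=\E\big[D\,(g(Z_{s+1})-P_sg(w))\big].
\]
By \eqref{eq:b} we have $\norm{\tilde b_\tau-b_\tau}\leq C$, so $\E D^2\leq C$ by \eqref{eq:girsanov}. The Cauchy--Schwarz inequality finishes the proof.
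\end{proof}

The second lemma is where the definition of $c_*$ enters.

\begin{lemma}\label{lem:path}
Every $z$ with $\norm{z}\leq R$ is joined to $0$ by a path in the ball of radius $R$ on which $\pi_s\geq R^{-1}t^{-h/E}\,\pi_s(z)$.
\end{lemma}

\begin{proof}
First shrink $y$ to $0$, which increases $\pi_s$. Let $c_1=c+\delta_1$. By \eqref{eq:cstar} with $x'=0$, there is a curve $\gamma$ from $x$ to $0$ along which
\[
U(\gamma)\wedge c_1\leq U(x)\wedge c_1+h.
\]
If $\gamma$ meets $\{U\geq c_1\}$, then every curve satisfies this inequality, and we replace $\gamma$ by the segment $[x,0]$. The set $\{U\leq c_1\}$ is bounded, and $U$ increases along rays outside a fixed ball. So in both cases $\gamma$ stays in the ball of radius $R$, and $U(\gamma)\leq U(x)+C$. Now $G_\epsilon$ is increasing, and for $v\geq u\geq0$,
\[
G_\epsilon(v)-G_\epsilon(u)\leq\frac{v\wedge c_1-u\wedge c_1}{\epsilon}+\frac{v-u}{f(\delta_1)}+\ln\frac{M_4+\epsilon}{\epsilon}.
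\]
For $\epsilon=\epsilon_s$ it follows that $G_\epsilon(U(\gamma))-G_\epsilon(U(x))\leq h/\epsilon+\ln(C/\epsilon)\leq\ln(Rt^{h/E})$.
\end{proof}

\begin{proposition}\label{prop:poincare}
For $g:\R^{2d}\to[0,1]$ and $\norm{z}\leq R$,
\begin{align}
\pi_s(z)\,|P_sg(z)-P_sg(0)|^2&\leq\Lambda\,\mathcal{E}_s(g),\label{eq:pointwise}\\
\Var_{\pi_s}(P_sg)&\leq\Lambda\,\mathcal{E}_s(g)+e^{-R}.\label{eq:poincare}
\end{align}
\end{proposition}

\begin{proof}
Tile $\R^{2d}$ by closed cubes of side $R^{-2}$. By Lemma \ref{lem:harnack}, the oscillation of $P_sg$ on a cube $Q$ satisfies
\[
(\osc_QP_sg)^2\leq C\inf_Q\sigma^2\leq C\,\mathcal{E}_s(g)/\pi_s(Q).
\]
Consider the cubes that meet the path of Lemma \ref{lem:path}. There are at most $CR^{6d}$ of them, since they all meet the ball of radius $R$. By \eqref{eq:W}, $\ln\pi_s$ varies by at most $1$ on each, so each has mass $\pi_s(Q)\geq e^{-1}R^{-4d-1}t^{-h/E}\pi_s(z)$. As the path is connected, $|P_sg(z)-P_sg(0)|$ is at most the sum of the oscillations on these cubes. Hence
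\[
\pi_s(z)\,|P_sg(z)-P_sg(0)|^2\leq CR^{16d+1}t^{h/E}\,\mathcal{E}_s(g),
\]
which implies \eqref{eq:pointwise}. For \eqref{eq:poincare}, integrate this inequality over the ball, whose volume is $CR^{2d}$, and note that $\pi_s(\norm{z}>R)\leq e^{-R}$ by \eqref{eq:pi}.
\end{proof}

\subsection{The effect of cooling}

One step of the process carries $\pi_s$ almost to $\pi_{s+1}$.

\begin{proposition}\label{prop:cool}
Let $\kappa:=2R^2/t$. For every $\phi:\R^{2d}\to[0,1]$,
\[
\pi_s(P_s\phi)\leq e^\kappa\,\pi_{s+1}(\phi)+e^{-R}.
\]
\end{proposition}

\begin{proof}
Let $\bar Z$ be the stationary solution of \eqref{eq:system} with the frozen drift $b_{s+1}$ and the law $\pi_{s+1}$. Taking $\rho=\pi_s/\pi_{s+1}$ and $\tilde b_\tau=b_\tau$, we have $\pi_s(P_s\phi)=\E[D\,\phi(\bar Z_{s+1})]$. Let $q=1+t/R$. The temperature varies by at most $C/t$ on $[s,s+1]$, so \eqref{eq:pi} and \eqref{eq:b} give
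\[
2q\ln\rho(z)\leq1+\tfrac\theta2\norm{z}^2,\qquad q^2\norm{b_\tau(z)-b_{s+1}(z)}^2\leq\tfrac\theta2\norm{z}^2.
\]
By \eqref{eq:girsanov}, Jensen's inequality, stationarity and \eqref{eq:pi},
\[
(\E D^q)^2\leq\E\exp\Big(1+\frac\theta2\norm{\bar Z_s}^2+\frac\theta2\int_s^{s+1}\norm{\bar Z_\tau}^2\,d\tau\Big)\leq e\,\pi_{s+1}\big(e^{\theta\norm{z}^2}\big)\leq R^2.
\]
Since $\kappa(q-1)=2R$, separating the cases $D\leq e^\kappa$ and $D>e^\kappa$ gives $D\phi\leq e^\kappa\phi+e^{-2R}D^q$. Take expectations and use $Re^{-2R}\leq e^{-R}$.
\end{proof}

\subsection{Moment estimates}

A crude bound is enough for our purpose.

\begin{proposition}\label{prop:moment}
For each integer $p\geq2$, we have $\E\norm{Z_s}^{2p}=\mathcal{O}(s^2)$ as $s\to\infty$.
\end{proposition}

\begin{proof}
Write $\epsilon=\epsilon_s$ and $V=V_s(z)=\norm{x+\epsilon y}^2+\norm{y}^2$. For $\epsilon\leq1$ we have $\norm{z}^2/3\leq V\leq3\norm{z}^2$ and
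\begin{align*}
\tfrac12L_\epsilon V&=-\epsilon\,x\cdot K_\epsilon-(1+\epsilon^2)\,y\cdot K_\epsilon-\norm{y}^2/\epsilon+d(1+\epsilon^2)\\
&\leq-\epsilon\,x\cdot K_\epsilon+2\epsilon\norm{K_\epsilon}^2-\norm{y}^2/(2\epsilon)+2d.
\end{align*}
By \eqref{eq:force}, $x\cdot K_\epsilon\geq\epsilon\norm{x}^2/C-C$ and $\norm{K_\epsilon}\leq C+C\epsilon\norm{x}$. Moreover $|\partial_sV|\leq|\epsilon_s'|V=o(\epsilon^2)V$. As $\epsilon_s\to0$, we get $(\partial_s+L_\epsilon)V\leq C-\epsilon^2V/C$ after some time $s_0$. Since $\norm{\nabla_yV}^2\leq CV$, it follows that, with constants depending on $p$,
\[
(\partial_s+L_\epsilon)V^p\leq V^{p-1}(C-\epsilon^2V/C)\leq C\epsilon^{-2(p-1)}\leq Cs.
\]
All moments of $Z_{s_0}$ are finite, because the drift has linear growth. It\^o's formula, localization and Fatou's lemma now give $\E V_s(Z_s)^p\leq C+Cs^2$.
\end{proof}

\subsection{Wrapping up the proof}

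\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n=\lceil2\Lambda R\rceil+1$, which is $o(t)$ by \eqref{eq:scales}. For $0\leq k\leq n$ define
\[
g_k:=P_{t-k}\cdots P_{t-1}\mathbf{1}_S,\qquad m_k:=\pi_{t-k}(g_k),\qquad v_k:=\Var_{\pi_{t-k}}(g_k),
\]
with $g_0=\mathbf{1}_S$. Then $0\leq g_k\leq1$, $m_0=\pi_t(S)$ and $\Pp(Z_t\in S)=\E g_n(Z_{t-n})$.

We first show that $g_n$ is almost constant. Let $k<n$ and $s=t-k-1$. The decomposition of the variance, followed by Proposition \ref{prop:cool} with $\phi=(g_k-m_k)^2$, gives
\begin{equation}\label{eq:step}
v_{k+1}+\mathcal{E}_s(g_k)\leq\pi_s\big(P_s[(g_k-m_k)^2]\big)\leq e^\kappa v_k+e^{-R}.
\end{equation}
Inserting \eqref{eq:poincare}, we obtain $(1+1/\Lambda)v_{k+1}\leq e^\kappa v_k+2e^{-R}$. Since $\kappa\Lambda\to0$ and $\Lambda\to\infty$,
\[
v_{k+1}\leq e^{-1/(2\Lambda)}v_k+2e^{-R}.
\]
As $v_0\leq1$, this yields $v_{n-1}\leq2ne^{-R}$. Then \eqref{eq:step} gives $\mathcal{E}_{t-n}(g_{n-1})\leq te^{-R}$. On the ball $\mathcal{B}=\{\norm{z}\leq R^{1/3}\}$ we have $\pi_{t-n}\geq e^{-R/2}$ by \eqref{eq:pi}. So \eqref{eq:pointwise} and $\Lambda\leq t$ show that
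\[
|g_n-g_n(0)|\leq te^{-R/4}\quad\text{on }\mathcal{B}.
\]

Integrating $g_n$ against the law of $Z_{t-n}$ and against $\pi_{t-n}$, we deduce that
\[
\Pp(Z_t\in S)\leq m_n+2te^{-R/4}+\pi_{t-n}(\mathcal{B}^c)+\Pp(Z_{t-n}\notin\mathcal{B}).
\]
The last three terms do not depend on $S$ and decay faster than every power of $t$. For $\pi_{t-n}(\mathcal{B}^c)$ this follows from \eqref{eq:pi}, and Proposition \ref{prop:moment} bounds the final term by $\mathcal{O}(t^{2-2p\eta/3})$ for every $p$. Finally, Proposition \ref{prop:cool} with $\phi=g_k$ gives $m_{k+1}\leq e^\kappa m_k+e^{-R}$. Since $n\kappa\leq8\Lambda R^3/t$,
\[
m_n\leq e^{n\kappa}\big(\pi_t(S)+ne^{-R}\big)\leq(1+\Lambda R^4/t)\,\pi_t(S)+te^{-R}.
\]
In view of \eqref{eq:scales}, this proves part \eqref{it:dom}.

For part \eqref{it:rate}, take $S=\{U(x)>\delta\}$ and $N\geq\ell/E$ to get $\Pp(U(X_t)>\delta)\leq2\mu_{\epsilon_t}(U>\delta)+t^{-N}$. By Proposition \ref{prop:laplace} this tends to zero, and it satisfies \eqref{eq:rate} when $\epsilon_t=E/\ln t$. The first line of \eqref{eq:rate} implies \eqref{eq:choi} because $a\leq\delta/(2E)$, and the second does so when $a\leq\ell/E$.
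\end{proof}

\section{Proof of Theorem \ref{thm:false}}\label{sec:false}

We keep the normalization $U_{min}=0$. The open set $\{\delta<U<\delta+1\}$ is not empty, and $\int e^{-G_\epsilon(U)}\,dx\leq C$. Hence $\mu_\epsilon(U>\delta)\geq e^{-G_\epsilon(\delta+1)}/C$. By dominated convergence, $\epsilon G_\epsilon(u)\to u\wedge\ell$ as $\epsilon\to0$, so $\mu_{\epsilon_t}(U>\delta)\geq t^{-\ell/E-o(1)}$. Now apply \eqref{eq:dom} to $S=\{U(x)\leq\delta\}$ with $N=2a$. Since $1-c_*/E-\alpha\geq2a$, passing to complements gives
\[
\Pp(U(X_t)>\delta)\geq\mu_{\epsilon_t}(U>\delta)-2t^{-2a}\geq t^{-\ell/E-o(1)}-2t^{-2a}.
\]
If $a>\ell/E$, the right-hand side multiplied by $t^a$ tends to infinity.\qed

\end{document}
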